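# Critical solutions of analytic equations: stability is equivalent to attraction for damped Newton-type methods

Claude

*Autonomous unpublished manuscript*

**Abstract** We characterize the solutions of a nonlinear equation that attract damped Newton-type iterations, assuming only that the mapping is analytic, or continuous and subanalytic. Call a compact subanalytic set of solutions stable if it survives right-hand side perturbations in a set of directions of positive measure. With an explicit linesearch rule, every stable set attracts the Newton, Levenberg–Marquardt and LP-Newton methods from an open set of starting points. Conversely, a set is stable if it attracts the damped Newton method from a set of positive measure for arbitrarily small linesearch tolerances. No 2-regularity is needed, and an example shows that constant stepsizes do not suffice. For degenerate equality-constrained problems with analytic data, with second-order sufficiency at one multiplier, we describe the stable sets of multipliers in terms of second derivatives. These sets also attract the undamped methods, including stabilized sequential quadratic programming, whatever the rank deficiency of the constraints.

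**Keywords** Damped Newton method · Critical solutions · Stability · Subanalytic mapping · Levenberg–Marquardt method · LP-Newton method · Critical Lagrange multipliers

**Mathematics Subject Classification** 65H10 · 90C31 · 90C55 · 32B20

## 1 Introduction

Our subject is the equation

$$\Phi(u)=0, \tag{1}$$

where $\Phi:\mathbb R^p\to\mathbb R^p$ is continuous and subanalytic, that is, its graph over each closed ball is a subanalytic set. Real analytic mappings are of this kind, as are the usual nonsmooth reformulations of analytic complementarity problems. Solutions may be singular and non-isolated. We ask which of them attract Newton-type iterations.

For smooth $\Phi$, a solution $\bar u$ is *critical* when the error bound $\operatorname{dist}(u,\Phi^{-1}(0))=O(\|\Phi(u)\|)$ fails at $\bar u$ [11]. The mapping is *2-regular* at $\bar u$ in a direction $v$ if $\Phi'(\bar u)+\Pi\Phi''(\bar u)[v]$ is nonsingular, where $\Pi$ is the orthogonal projector onto $(\operatorname{im}\Phi'(\bar u))^\perp$. Izmailov, Kurennoy and Solodov drew two conclusions from 2-regularity in a nonzero direction of $\ker\Phi'(\bar u)$. Such a solution survives a large class of perturbations [11], and it attracts a large class of Newton-type methods [10]. The second result extends work of Griewank [7], and has been developed further under forms of the same assumption [5, 6].

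However, 2-regularity often fails. In optimization it cannot hold in a null-space direction at a critical multiplier of order one if the constraint Jacobian has rank deficiency at least two [10, Proposition 2]. Without it, results are available for particular classes: regular singularities of higher order [7], some irregular ones at which the Newton method may diverge [8], and fully quadratic optimization problems [14]. We show that, for suitably damped iterations, the two conclusions above are equivalent to each other, with no regularity assumption.

**Definition 1** A solution $\bar u$ of (1) is *stable in the direction* $w$ of the unit sphere $\mathbb S$ if $\operatorname{dist}(\bar u,\Phi^{-1}(sw))\to0$ as $s\to0+$. A set $Z$ of solutions is *stable* if the directions in which some point of $Z$ is stable do not form a null subset of $\mathbb S$. A solution $\bar u$ is *stable* if $\{\bar u\}$ is.

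We next describe the methods. Call $u$ *regular* if $\Phi$ is continuously differentiable near $u$ and $\Phi'(u)$ is nonsingular. At such a point, let $v_N(u)=-\Phi'(u)^{-1}\Phi(u)$ be the Newton direction. We consider infinite sequences of regular points with $\Phi(u^k)\ne0$, generated by

$$u^{k+1}=u^k+\alpha_kv^k, \tag{2}$$

where, for some $M>0$ and $\mu>0$,

$$\|\Phi(u^k)+\Phi'(u^k)v^k\|\le M\big(\|v_N(u^k)\|+\|\Phi(u^k)\|^\mu\big)\|\Phi(u^k)\|. \tag{3}$$

The choice $v^k=v_N(u^k)$ gives the *damped Newton method*. For parameters $\kappa>0$ and $\theta>0$, we use one of two stepsize rules.

**Rule L** (linesearch). Take the largest $\alpha_k\in\{1/2,1/4,\ldots\}$ such that

$$\|\Phi(u^k+\alpha_kv^k)-\Phi(u^k)-\alpha_k\Phi'(u^k)v^k\|\le\kappa\alpha_k\|\Phi(u^k)\|^{1+\theta}. \tag{4}$$

**Rule C** (cap on the step, used only for analytic $\Phi$). Take

$$\alpha_k=\min\{1/2,\ \kappa\|\Phi(u^k)\|/\|v^k\|\}. \tag{5}$$

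In Sect. 2 we prove that every stable compact subanalytic set attracts all these iterations from an open set, for any $\kappa$. Conversely, attraction of the damped Newton method for arbitrarily small $\kappa$ forces stability; for Rule C this converse assumes paths of bounded length. Unlike in [10], the domain of attraction need not be star-like and may be asymptotically thin, and convergence may be sublinear. We also show that the exponent one of the residual in (5) cannot be lowered.

Section 3 treats specific methods. For degenerate equality-constrained problems satisfying second-order sufficiency, we determine which sets of multipliers are stable, and prove that they attract the methods of [10] *without damping*. Within this class of problems, this gives attraction results in the cases left open in [10, Sect. 3.3]. We do not claim that stability is necessary for attraction of undamped methods.

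The underlying picture is classical: the Newton flow moves the residual along a ray [9, 20], and damping can be used to follow this flow [19]. Puiseux expansions of solution paths are the basis of homotopy endgames [15, 17]. Limits of generically perturbed solutions are also studied in complex intersection theory [16]. What we need in addition are estimates that are uniform on a cone of residuals and strong enough to absorb both the discretization error and the regularization. The resulting finite-length argument is modeled on those for descent methods [1, 2].

The following facts, essentially contained in [11], relate Definition 1 to the earlier notions.

**Proposition 1** *Let $\Phi$ be analytic, and let $\bar u$ solve (1). If $\Phi$ is 2-regular at $\bar u$ in a direction $\bar v\in\ker\Phi'(\bar u)$, then $\bar u$ is stable. If $\bar u$ is singular and stable, then it is critical.*

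*Proof* For $v\in\ker\Phi'(\bar u)$ and $y\in\mathbb R^p$, the mapping $t^{-2}\Phi(\bar u+tv+t^2y)$ extends analytically to $t=0$, with value $\Phi'(\bar u)y+\frac12\Phi''(\bar u)[v,v]$. By 2-regularity, the latter is a submersion at $(v,y)=(\bar v,0)$. The implicit function theorem gives stability in an open set of directions.

Now let $\bar u$ be noncritical, and let $\Phi(u(s))=sw$ with $u(s)\to\bar u$. There are solutions $\hat u(s)=u(s)+O(s)$, so $sw=\Phi'(\bar u)(u(s)-\hat u(s))+o(s)$. Hence $w\in\operatorname{im}\Phi'(\bar u)$, which is a proper subspace if $\bar u$ is singular. □

Throughout, $\|\cdot\|$ is the Euclidean norm. We use the standard properties of bounded subanalytic sets [3]: closure under first-order definitions, finite stratification into analytic manifolds, generic smoothness of mappings, and uniform bounds on finite fibers.

## 2 Local convergence of damped iterates to stable solutions

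The convergence domains in [10] constrain the direction of $u-\bar u$. We constrain the direction of the residual instead. For a solution $\bar u$ and $\bar w\in\mathbb S$, define the open set

$$U_\delta(\bar u,\bar w)=\left\{u\ \middle|\ \|u-\bar u\|<\delta,\ \Phi(u)\ne0,\ \left\|\frac{\Phi(u)}{\|\Phi(u)\|}-\bar w\right\|<\delta\right\}. \tag{6}$$

We need the Puiseux theorem with parameters [18]. Combined with cell decomposition, it reads as follows. *If $g:\mathbb S\times(0,1)\to\mathbb R^m$ has a bounded subanalytic graph, then there are an integer $q\ge1$ and a closed null set $E\subset\mathbb S$ such that, for each $\bar w\notin E$, the mapping $(w,t)\mapsto g(w,t^q)$ extends analytically to a neighborhood of $(\bar w,0)$ in $\mathbb S\times\mathbb R$.*

**Lemma 1** *Let $Z$ be a nonempty compact subanalytic set of solutions. There is a null set $E\subset\mathbb S$ with the following property. Let $\bar w\in\mathbb S\setminus E$, and let $\bar u$ be a solution with $U_\delta(\bar u,\bar w)\ne\emptyset$ for all $\delta>0$. Then there are $\bar\delta>0$, $C>0$, $\gamma\in(0,1]$ and an analytic mapping $e$ on $V=\{w\in\mathbb S\mid\|w-\bar w\|<\bar\delta\}$, with $e(\bar w)=\bar u$, such that:*

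*(a) For each $w\in V$ there is a smooth curve $u(s)$, defined for small $s>0$, with $\Phi(u(s))=sw$, and with $u(s)\to e(w)$ and $s\dot u(s)\to0$ as $s\to0+$.*

*(b) If $\bar u\in Z$, then $e(V)\subset Z$.*

*(c) Each $u\in U_{\bar\delta}(\bar u,\bar w)$ is regular and, with $s=\|\Phi(u)\|$ and $w=\Phi(u)/s$,*

$$\|u-e(w)\|\le Cs^\gamma,\qquad\|v_N(u)\|\le Cs^\gamma,\qquad\|\Phi'(u)^{-1}\|\le Cs^{-1}. \tag{7}$$

*If $e$ is constant, then moreover $\|\Phi'(u)^{-1}\|\le Cs^{\gamma-1}$.*

*Proof* Fix a closed ball $K$ of integer radius centered at $0$, and let $\Sigma$ be the image of the nonregular points of $K$. The set $\Sigma$ is subanalytic. It is null, because the points of nonsmoothness form a set of dimension less than $p$, and Sard's theorem applies to the others.

For $y\notin\Sigma$, the set $K\cap\Phi^{-1}(y)$ is compact and discrete. List its points in lexicographic order as $\varphi_1(y),\ldots,\varphi_{m(y)}(y)$. The number $m(y)$ is bounded. Put $m(y)=-1$ on $\Sigma$, and $\varphi_j(y)=0$ wherever it has not been defined. Apply the Puiseux theorem to the mapping with components $m(sw)$, $\varphi_j(sw)$ and $\operatorname{dist}(\varphi_j(sw),Z)$.

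Near $(\bar w,0)$, for nonexceptional $\bar w$, the integer $m$ is then constant. It is not $-1$, since $\Sigma$ is null. Furthermore, $\psi_j(w,t)=\varphi_j(t^qw)$ is analytic there. Put $e_j=\psi_j(\cdot,0)$. The functions $\|e_i-e_j\|^2$ and $\operatorname{dist}(e_j,Z)$ are analytic off the exceptional set. Add to that set the zeros near which the function in question does not vanish identically; these form a null set. Let $E$ be the union of the exceptional sets over all $K$.

Given $\bar u$ and $\bar w$, choose $K$ with $\bar u$ in its interior. For small $\bar\delta$, each $u\in U_{\bar\delta}(\bar u,\bar w)$ is regular and equals $\psi_j(w,s^{1/q})$ for some $j\le m$ with $e_j(\bar w)=\bar u$. In particular, such indices exist. By the choice of $E$, the corresponding mappings $e_j$ coincide near $\bar w$. Call their common value $e$. This gives (a) and (b).

Finally, with $t=s^{1/q}$,

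$$s\,\Phi'(u)^{-1}=s\,\varphi_j'(sw)=\frac{\partial\psi_j}{\partial w}(w,t)(I-ww^{\mathrm T})+\frac tq\,\frac{\partial\psi_j}{\partial t}(w,t)\,w^{\mathrm T}.$$

The first term is bounded and annihilates $w$. It is $O(t)$ if $e$ is constant. The second term is $O(t)$. This proves (c) with $\gamma=1/q$. □

The next lemma bounds how far the residual can turn.

**Lemma 2** *Let $y^0\ne0$ and $y^{k+1}=(1-\alpha_k)y^k+r^k$ for $k$ in a finite or infinite range. Suppose that $0<\alpha_k\le1/2$ and $\|r^k\|\le c\alpha_k\|y^k\|^{1+\beta}$, where $\beta>0$ and $c\|y^0\|^\beta\le1/2$. Put $s_k=\|y^k\|$, $w^k=y^k/s_k$ and $c_\beta=2/\min\{1,\beta\}$. Then $s_k/4\le s_{k+1}\le(1-\alpha_k/2)s_k$, and*

$$\sum_{j\ge k}\alpha_js_j^\beta\le c_\beta s_k^\beta,\qquad\sum_{j\ge0}\|w^{j+1}-w^j\|\le4cc_\beta s_0^\beta. \tag{8}$$

*Proof* By induction, $\|r^k\|\le\alpha_ks_k/2$, which gives the bounds on $s_{k+1}$. Hence $s_k^\beta-s_{k+1}^\beta\ge\alpha_ks_k^\beta/c_\beta$, and the first sum telescopes. The second estimate follows from

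$$\|w^{k+1}-w^k\|\le\frac{2\|r^k\|}{(1-\alpha_k)s_k}\le\frac{4\|r^k\|}{s_k}. \tag{9}$$

□

In the following theorem, stability in one nonexceptional direction takes the place of 2-regularity.

**Theorem 1** *Let $\Phi$ be continuous and subanalytic, and let a solution $\bar u$ be stable in a direction $\bar w\notin E$, with $E$, $e$ and $\gamma$ as in Lemma 1. For any positive $M,\mu,\theta,\bar\kappa,\varepsilon$ there are $\delta>0$ and $C_1>0$ such that the following holds.*

*Start from any $u^0\in U_\delta(\bar u,\bar w)$. Use any directions satisfying (3), and Rule L or (for analytic $\Phi$) Rule C, with $0<\kappa\le\bar\kappa$. Then the iterates (2) are well defined and remain in $U_\varepsilon(\bar u,\bar w)$. The norms $\|\Phi(u^k)\|$ decrease to zero, the directions $\Phi(u^k)/\|\Phi(u^k)\|$ converge to some $w^*$, and $u^k\to e(w^*)$. Moreover, with $\beta=\min\{\gamma,\mu,\theta\}$,*

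$$\sum_{j\ge k}\|u^{j+1}-u^j\|\le C_1\|\Phi(u^k)\|^\beta. \tag{10}$$

*Proof* We may assume that $\varepsilon\le\bar\delta/2$ and that $\|\Phi\|\le1$ on $U_\varepsilon=U_\varepsilon(\bar u,\bar w)$. Use the notation of Lemma 2 with $y^k=\Phi(u^k)$. If $u^k\in U_\varepsilon$, then (3) and (7) give constants $c_1,c_2$ such that

$$\|\Phi(u^k)+\Phi'(u^k)v^k\|\le c_1s_k^{1+\beta},\qquad\|v^k\|\le\|v_N(u^k)\|+Cc_1s_k^\beta\le c_2s_k^\beta.$$

Rule L terminates, since $\Phi$ is differentiable at $u^k$. The linearization error, that is, the left-hand side of (4), is then at most $\bar\kappa\alpha_ks_k^{1+\beta}$. Under Rule C this error is at most

$$L\|\alpha_kv^k\|^2\le L\bar\kappa c_2\alpha_ks_k^{1+\beta},$$

where $L$ is a Lipschitz constant of $\Phi'$ on the ball of radius $\varepsilon+c_2$ about $\bar u$. In both cases $\|r^k\|\le c\alpha_ks_k^{1+\beta}$ with a fixed $c$.

Suppose that $u^0,\ldots,u^k\in U_\varepsilon$. For small $\delta$, Lemma 2 applies and gives $s_{k+1}>0$ and

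$$\|u^{k+1}-u^0\|\le c_2c_\beta s_0^\beta,\qquad\|w^{k+1}-w^0\|\le4cc_\beta s_0^\beta.$$

Thus $u^{k+1}\in U_\varepsilon$ if $\delta$ is small enough, independently of $k$. By induction the whole sequence lies in $U_\varepsilon$, and (8) gives (10). Hence $u^k\to u^*$, $w^k\to w^*$ and $s_k\to s_*\ge0$.

If $s_*>0$, then $u^*\in U_{\bar\delta}(\bar u,\bar w)$ is regular. Since the $v^k$ are bounded and $\Phi'$ is continuous near $u^*$, either rule keeps $\alpha_k$ away from zero. This contradicts $s_{k+1}\le(1-\alpha_k/2)s_k$. Therefore $s_*=0$, and (7) gives $u^*=e(w^*)$. □

*Remark 1* Under Rule C we have $\alpha_k\ge\min\{1/2,\kappa s_k^{1-\beta}/c_2\}$, so $\|\Phi(u^k)\|=o(1/k)$ at any singularity covered by the theorem. If $\bar w\notin\operatorname{im}\Phi'(\bar u)$, then (3) and (7) force $\|v^k\|/s_k$ to be arbitrarily large when $\varepsilon$ is small. The bound $1/2$ in (5) is then inactive and may be replaced by $1$.

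We can now state the equivalence.

**Theorem 2** *Let $\Phi$ be continuous and subanalytic, and let $Z$ be a nonempty compact subanalytic set of solutions of (1), for instance a single solution. The following are equivalent.*

*(a) $Z$ is stable.*

*(b) For any positive $M,\mu,\theta,\bar\kappa$ there is a nonempty open set $U$, whose closure meets $Z$, with the following property. Every iteration (2), (3) started in $U$, with Rule L or (for analytic $\Phi$) Rule C and $0<\kappa\le\bar\kappa$, is well defined and converges to a point of $Z$ along a path of length at most one.*

*(c) For some $\theta>0$ there is a non-null set of starting points, from each of which the damped Newton method with Rule L converges to a point of $Z$ for arbitrarily small values of $\kappa$.*

*For analytic $\Phi$, they are also equivalent to:*

*(d) There is a non-null set of starting points, from each of which the damped Newton method with Rule C converges to a point of $Z$ for a sequence of values $\kappa\to0$, along paths whose lengths stay bounded.*

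*Proof* Assume (a). Then some $\bar u\in Z$ is stable in a direction $\bar w\notin E$. The open set $U_\delta(\bar u,\bar w)$ has $\bar u$ in its closure, so Theorem 1 and Lemma 1(b) give (b). Clearly (b) implies (c) and, for analytic $\Phi$, (d).

Assume (c) or (d), and take one of the starting points. We claim that $\sup_k\|w^k-w^0\|\to0$ as $\kappa\to0$ through the admissible values. For Rule L this is (8) with $c=\kappa$ and $\beta=\theta$. For Rule C, all iterates lie in a fixed ball, on which $\Phi'$ has a Lipschitz constant $L$. Thus $\|r^k\|\le L\kappa s_k\|u^{k+1}-u^k\|$, and the claim follows from (9) and the bound on the lengths.

Let $\bar u\in Z$ be an accumulation point of the limits of these sequences as $\kappa\to0$. By the claim, $U_\delta(\bar u,w^0)\ne\emptyset$ for every $\delta>0$. If $w^0\notin E$, Lemma 1(a) shows that $\bar u$ is stable in the direction $w^0$.

Finally, $u^0\mapsto w^0$ is a submersion on the set of regular points with nonzero residual, so preimages of null sets are null. The directions $w^0$ therefore form a non-null set, and (a) follows. □

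*Remark 2* By Proposition 1, a singular solution of an analytic equation that attracts in this sense is critical. In the other direction, every isolated solution of nonzero topological index is stable in all directions, and hence attracts. This includes all isolated zeros of holomorphic mappings. The same holds for any strict local minimizer of an analytic function $f$, with $\Phi=f'$. For semialgebraic $\Phi$ and $Z$ with rational data, (a) can be decided by quantifier elimination.

We now show that the damping cannot be relaxed to a smaller power of the residual, or to a small constant stepsize.

**Proposition 2** *For each $\tau\in[0,1)$ there is a polynomial mapping $\Phi:\mathbb R^2\to\mathbb R^2$ whose only zero is stable in every direction and has the following property. For any $\bar\alpha\in(0,1/2]$ and $\kappa>0$, no sequence (2) with $v^k=v_N(u^k)$ and*

$$\min\{\bar\alpha,\ \kappa\|\Phi(u^k)\|^\tau/\|v^k\|\}\le\alpha_k\le1/2 \tag{11}$$

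*converges to this zero or reaches it.*

*Proof* Choose an odd $m\ge5$ such that $r=\max\{(m+2)\tau,m/3\}<m-2$. Put

$$\Phi(x,y)=(g,\ x^{m+2}+x^3g),\qquad g=y-x^2,\qquad F=(m+2)x^{m-1}+3g.$$

The only zero is $0$. It is stable in every direction, because $x^{m+2}+sw_1x^3=sw_2$ has a real root tending to zero with $s$.

Regular points are those with $xF\ne0$. There $v_N=(\xi,2x\xi-g)$ with $\xi=-x^m/F$. Writing $d=\alpha\xi$, one step gives

$$x^+=x+d,\qquad g^+=(1-\alpha)g-d^2.$$

If $g>0$, then $1-\alpha/(m+2)\le x^+/x\le1$. If $g\le0$, then $g^+<0$. So no step lands at $0$.

Suppose that the sequence converges to $0$, and consider late steps. Below, $c$ and $C$ denote positive constants. Since $\alpha|F|=|d|F^2/|x|^m$, we have

$$(m+2)\alpha x^{m-1}\le\tfrac14\alpha|F|+C|d||x|^{m-2},$$

$$(m+2)\big|(x+d)^{m-1}-x^{m-1}\big|\le C|d||x|^{m-2}+d^2.$$

Consequently,

$$F^+\le(1-\alpha)F+\tfrac12\alpha|F|-|d|\left(\frac{F^2}{4|x|^m}+2|d|-C|x|^{m-2}\right).$$

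If $\alpha\ge\bar\alpha$, then $F^2/|x|^m+|d|\ge F^2/|x|^m+\bar\alpha|x|^m/|F|\ge c|x|^{m/3}$. Otherwise (11) gives $C|d|+|g|\ge\kappa\|\Phi\|^\tau$. Since $|g|\le\|\Phi\|$ and $\tau<1$, we then have $|d|\ge c\|\Phi\|^\tau\ge c|x|^{(m+2)\tau}$. As $r<m-2$, both cases yield

$$F^+\le(1-\alpha)F+\tfrac12\alpha|F|-c|d||x|^r. \tag{12}$$

If $F<0$ at a late step, then $F$ stays negative by (12), and $|x|$ increases from then on. This is impossible, so $F>0$ eventually. Then (12) gives $F-F^+\ge c(|x|^{r+1}-|x^+|^{r+1})$. Summing, we get $F_k\ge c|x_k|^{r+1}$, and hence $g_k/x_k^{m-1}\to+\infty$.

But for $g>0$ we have $(x^+)^{m-1}\ge(1-\alpha)x^{m-1}$ and $g^+\le(1-\alpha)g$. So this ratio cannot increase, a contradiction. □

## 3 Applications to specific methods

We first return to the perturbed Newton framework of [10], in which the direction at $u$ solves

$$\Phi(u)+(\Phi'(u)+\Omega(u))v=\omega(u). \tag{13}$$

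The size conditions [10, (42)] on the perturbations turn out to suffice at every stable solution.

**Corollary 1** *Let $\bar u$ be a stable solution, and let $\Omega(u)=O(\|\Phi(u)\|)$ and $\omega(u)=O(\|u-\bar u\|\|\Phi(u)\|)$ as $u\to\bar u$. Then the iteration (2), (13), with Rule L or (for analytic $\Phi$) Rule C, is uniquely defined and converges to $\bar u$ from a nonempty open set having $\bar u$ in its closure.*

*Proof* Apply Lemma 1 with $Z=\{\bar u\}$, so that $e$ is constant. On $U_\delta(\bar u,\bar w)$ we have $\Phi'(u)^{-1}\Omega(u)=O(s^\gamma)$ and $\omega(u)=O(s^{1+\gamma})$. For small $\delta$, (13) therefore has a unique solution $v=O(s^\gamma)$, and $\Phi(u)+\Phi'(u)v=O(s^{1+\gamma})$. Thus (3) holds on this set with $\mu=\gamma$, and Theorem 1 applies. □

### 3.1 Levenberg–Marquardt and LP-Newton methods

The Levenberg–Marquardt direction minimizes $\|\Phi(u)+\Phi'(u)v\|^2+\|\Phi(u)\|^\tau\|v\|^2$, where we take $\tau\ge2$. The LP-Newton direction [4] minimizes $\zeta$ subject to

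$$|\Phi(u)+\Phi'(u)v|\le\zeta|\Phi(u)|^2,\qquad|v|\le\zeta|\Phi(u)|,$$

where $|\cdot|$ is a fixed norm. For the other methods, let $|\cdot|$ be the Euclidean norm. At a regular point with $0<|\Phi(u)|\le1$, comparison with $v_N(u)$ in either subproblem gives

$$|\Phi(u)+\Phi'(u)v|\le|v_N(u)|\,|\Phi(u)|,\qquad|v|\le|v_N(u)|. \tag{14}$$

Hence (3) holds, and Theorem 2 yields the following.

**Corollary 2** *Let $Z$ be a stable compact subanalytic set of solutions. With Rule L or (for analytic $\Phi$) Rule C, both methods converge to points of $Z$ from a nonempty open set whose closure meets $Z$.*

*Example 1* Let $\bar x$ be a strict local minimizer of $f(x)$ subject to $g(x)\le0$, with analytic data, and let the Mangasarian–Fromovitz condition hold. Put

$$\Phi(x,\lambda)=\big(f'(x)+g'(x)^{\mathrm T}\lambda,\ \min\{\lambda,-g(x)\}\big).$$

The equation $\Phi=(a,b)$ says that $(x,\lambda-b)$ is a Karush–Kuhn–Tucker pair for minimizing $f(x)+\langle b,g(x)\rangle-\langle a,x\rangle$ subject to $g(x)\le-b$. As $(a,b)\to0$, these problems have local minimizers tending to $\bar x$, with bounded multipliers. By Lemma 1, the set of solutions with $x=\bar x$ is stable. Corollary 2 thus applies with Rule L, without second-order conditions, strict complementarity or uniqueness of multipliers.

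### 3.2 Equality-constrained optimization: stable sets of multipliers

Consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,$$

with analytic $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^l$. Let $L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle$, and let $\Phi$ be the gradient of $L$ with respect to $u=(x,\lambda)$.

Fix a stationary point $\bar x$ with multiplier set $\Lambda$. Let $P$ be the orthogonal projector onto $Y=\ker h'(\bar x)^{\mathrm T}$, and let $H(\lambda)$ be the Hessian of $L(\cdot,\lambda)$ at $\bar x$. A multiplier $\lambda$ is critical if

$$Q(\lambda)=\{\xi\in\ker h'(\bar x)\mid H(\lambda)\xi\in\operatorname{im}h'(\bar x)^{\mathrm T}\}$$

is nontrivial, and its order is $\dim Q(\lambda)$. We assume that the constraints are degenerate and that second-order sufficiency holds at one multiplier:

$$Y\ne\{0\},\qquad H(\hat\lambda)\text{ is positive definite on }\ker h'(\bar x)\text{ for some }\hat\lambda\in\Lambda. \tag{15}$$

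Define $\chi(\xi)=\frac12Ph''(\bar x)[\xi,\xi]$ and, for $\Lambda_0\subset\Lambda$, the cone

$$\mathcal K(\Lambda_0)=\{\chi(\xi)\mid\xi\in Q(\lambda),\ \lambda\in\Lambda_0\}\subset Y.$$

Since $\langle H(\lambda)\xi,\xi\rangle=0$ on $Q(\lambda)$, there is $c_0>0$ such that

$$\langle\hat\lambda-\lambda,h''(\bar x)[\xi,\xi]\rangle=\langle H(\hat\lambda)\xi,\xi\rangle\ge c_0\|\xi\|^2\qquad(\lambda\in\Lambda,\ \xi\in Q(\lambda)). \tag{16}$$

Let $\mathcal Z\subset\{\bar x\}\times\Lambda$ be an analytic manifold on which $\Phi'$ has constant rank. For $z\in\mathcal Z$, split the space orthogonally into

$$X_0=\operatorname{im}\Phi'(z),\qquad X_1=\ker\Phi'(z)\cap(T_z\mathcal Z)^\perp,\qquad X_2=T_z\mathcal Z.$$

Subscripts $0,1,2$ on vectors denote the corresponding components. We have $X_2\subset\{0\}\times Y\subset\ker\Phi'(z)$, and

$$\Phi''(z)[(\xi,\eta),(0,\nu)]=\big((h''(\bar x)[\xi])^{\mathrm T}\nu,\ 0\big). \tag{17}$$

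Differentiating $\Phi'(z)v(z)=0$ along $\mathcal Z$ shows that

$$\Phi''(z)[v,\pi]\in X_0\qquad(v\in\ker\Phi'(z),\ \pi\in X_2). \tag{18}$$

For $a\in X_1$, define operators $A:X_0\to X_0$, $B:X_2\to X_0$, $D:X_1\to X_1$ and $\Gamma:X_2\to X_2$ by

$$Ay=\Phi'(z)y,\qquad B\pi=\Phi''(z)[a,\pi],\qquad Dv=(\Phi''(z)[a,v])_1,\qquad\Gamma=B^{\mathrm T}A^{-1}B.$$

If $X_2=\{0\}$, we regard $\Gamma$ as invertible, with norm zero.

**Lemma 3** *Assume (15). Let $\Lambda_0\subset\Lambda$ be compact and subanalytic, and let $\mathcal K(\Lambda_0)$ have nonempty interior in $Y$. Then there are a stable manifold $\mathcal Z\subset\{\bar x\}\times\Lambda_0$ as above, a point $\bar z\in\mathcal Z$, and $\bar a\in X_1$ with nonzero primal part, at which $D$ and $\Gamma$ are invertible and*

$$\operatorname{dist}(\Phi''(\bar z)[\bar a,\bar a],X_0)>4\|\Gamma\|. \tag{19}$$

*Proof* Partition $\{\bar x\}\times\Lambda_0$ into finitely many analytic manifolds on which $\Phi'$ has constant rank. Over each of them, the pairs $(z,v)$ with $v=(\xi,\eta)\in\ker\Phi'(z)$ form a vector bundle. By Sard's theorem, for one of these manifolds $\mathcal Z$, with bundle $\mathcal N$, the mapping $(z,v)\mapsto\chi(\xi)$ is a submersion into $Y$ at some point $(\bar z,v^0)$.

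Write $\bar z=(\bar x,\bar\lambda)$ and $v^0=(\bar\xi,\eta^0)$. Necessarily $\bar\xi\ne0$. The submersion property persists at

$$\bar v=(\bar\xi,\bar\eta)=v^0+T(0,\hat\lambda-\bar\lambda)$$

for every $T$, since this translation preserves $\mathcal N$ and $\chi$.

Let $N=\{\pi\in\ker\Phi'(\bar z)\mid\Phi''(\bar z)[\bar v,\pi]\in X_0\}$. We claim that $N\subset\{0\}\times Y$ for large $T$. Take $\pi=(\xi,\eta)\in N$. Pairing $\Phi''(\bar z)[\bar v,\pi]$ with $\{0\}\times Y$ gives $Ph''(\bar x)[\bar\xi,\xi]=0$. Pairing it with $\pi$ then gives

$$0=\frac{\partial^3L}{\partial x^3}(\bar z)[\bar\xi,\xi,\xi]+\langle\bar\eta,h''(\bar x)[\xi,\xi]\rangle+2\langle(I-P)\eta,h''(\bar x)[\bar\xi,\xi]\rangle.$$

Here $(I-P)\eta=O(\|\xi\|)$, because $h'(\bar x)^{\mathrm T}\eta=-H(\bar\lambda)\xi$. By (16), the right-hand side is at least $(c_0T-C)\|\xi\|^2$, with $C$ independent of $T$. This proves the claim.

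By (18), $X_2\subset N$. A tangent vector $(\pi',\dot v)$ to $\mathcal N$ at $(\bar z,\bar v)$ satisfies $\pi'\in X_2$ and $\Phi'(\bar z)\dot v=-\Phi''(\bar z)[\bar v,\pi']$. For $\pi=(0,\nu)\in N$, formula (17) shows that the derivative of $\langle\nu,\chi\rangle$ along this vector is

$$\langle\Phi''(\bar z)[\bar v,\pi],\dot v\rangle=-\big\langle\Phi''(\bar z)[\bar v,\pi],A^{-1}\Phi''(\bar z)[\bar v,\pi']\big\rangle.$$

By the submersion property, this vanishes for all $\pi'\in X_2$ only if $\pi=0$. Hence $N=X_2$, and the displayed bilinear form is nondegenerate.

Put $\bar a=\bar v_1$. By (17) and (18), the last two conclusions say that $D$ and $\Gamma$ are invertible. By (17), $\Gamma$ does not depend on $T$. On the other hand, (16)–(18) give $\langle\Phi''(\bar z)[\bar a,\bar a],v^0\rangle\ge2c_0T\|\bar\xi\|^2-C$. Since $v^0\perp X_0$, (19) holds for large $T$.

It remains to prove stability. For $(z,v)\in\mathcal N$ and $y\in\mathbb R^{n+l}$, the mapping $t^{-2}\Phi(z+tv+t^2y)$ extends analytically to $t=0$, with value

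$$G(z,v,y)=\Phi'(z)y+\tfrac12\Phi''(z)[v,v].$$

Suppose that $\pi$ is orthogonal to the range of $G'(\bar z,\bar v,0)$. Varying $y$ and $v$ shows that $\pi\in N$, so $\pi=(0,\nu)$ with $\nu\in Y$. Then $\langle\pi,G\rangle=\langle\nu,\chi(\xi)\rangle$ identically, whence $\nu=0$. Thus $G$ is a submersion at this point. By the implicit function theorem, for an open set of vectors $w$ the equation $\Phi(u)=t^2w$ has solutions converging to a point of $\mathcal Z$ as $t\to0$. □

**Theorem 3** *Let $f$ and $h$ be analytic, assume (15), and let $\Lambda_0\subset\Lambda$ be nonempty, compact and subanalytic. Then $Z=\{\bar x\}\times\Lambda_0$ is stable, or equivalently attracting in the sense of Theorem 2, if and only if $\mathcal K(\Lambda_0)$ has nonempty interior in $Y$.*

*Proof* Sufficiency is contained in Lemma 3. Let $Z$ be stable. By Lemma 1, for all $w=(w_x,w_\lambda)$ in a nonempty open subset of $\mathbb S$ there is a smooth curve $(x(s),\lambda(s))\to(\bar x,\lambda^*)\in Z$ on which $\Phi=sw$ and $s\dot x\to0$. Along it,

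$$\frac{d}{ds}f(x(s))=\langle w_x,s\dot x(s)\rangle-\langle\lambda(s),w_\lambda\rangle$$

is bounded, so $f(x(s))-f(\bar x)=O(s)$. By (15), for large $c$ and $x$ near $\bar x$,

$$L(x,\hat\lambda)+c\|h(x)\|^2\ge f(\bar x)+c^{-1}\|x-\bar x\|^2.$$

Hence $x(s)-\bar x=O(\sqrt s)$. Let $\xi$ be an accumulation point of $(x(s)-\bar x)/\sqrt s$. Expanding $h(x(s))=sw_\lambda$ gives $h'(\bar x)\xi=0$ and $\chi(\xi)=Pw_\lambda$. Expanding the other equation gives

$$H(\lambda^*)(x(s)-\bar x)+h'(\bar x)^{\mathrm T}(\lambda(s)-\lambda^*)=o(\sqrt s),$$

so $\xi\in Q(\lambda^*)$. The cone $\mathcal K(\Lambda_0)$ thus contains all these vectors $Pw_\lambda$, and has nonempty interior. □

**Corollary 3** *Let $f$ and $h$ be analytic, and assume (15).*

*(a) No compact subanalytic set of noncritical multipliers is stable.*

*(b) A single multiplier $\bar\lambda$ is stable if and only if $\Phi$ is 2-regular at $(\bar x,\bar\lambda)$ in some direction of $\ker\Phi'(\bar x,\bar\lambda)$.*

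*(c) A stable compact subanalytic set of critical multipliers exists if and only if $Ph''(\bar x)[\xi]$ maps $\ker h'(\bar x)$ onto $Y$ for some $\xi\in\ker h'(\bar x)$.*

*(d) If $\dim Y\ge2$, the critical multipliers of order one form an analytic hypersurface in $\Lambda$. A compact subanalytic part of it is stable if and only if the Gauss–Kronecker curvature is nonzero at some point of its interior relative to the hypersurface.*

*Proof* In (a), the cone is $\{0\}$. In (b), necessity follows from Theorem 3 and Lemma 3 with $X_2=\{0\}$, since invertibility of $D$ is then 2-regularity. Sufficiency is Proposition 1.

The condition in (c) says that $\chi:\ker h'(\bar x)\to Y$ has a regular point. It is necessary by Sard's theorem. If it holds, the regular values attained by $\chi$ form a set of positive measure. For each such value $b$, the coercive form $\langle H(\hat\lambda)\xi,\xi\rangle$ attains its minimum on $\{\xi\in\ker h'(\bar x)\mid\chi(\xi)=b\}$. The multiplier rule gives $0\ne\xi\in Q(\hat\lambda+\nu)$ for some $\nu\in Y$. So if $\Lambda_0$ consists of the critical multipliers in a large closed ball, the semialgebraic cone $\mathcal K(\Lambda_0)$ has positive measure, and hence nonempty interior.

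In (d), the hypersurface is locally the zero set of a simple eigenvalue of the form $H(\lambda)$ on $\ker h'(\bar x)$. The gradient of this eigenvalue is $2\chi(\xi)$, where $\xi$ is a unit vector in $Q(\lambda)$. It is nonzero by (16). Thus $\mathcal K(\Lambda_0)$ is the cone over the Gauss image of $\Lambda_0$. The assertion follows from Sard's theorem and the inverse function theorem. □

Part (b) shows that, under (15), the assumption of [10] is exactly the condition for a single multiplier to attract. Part (c) shows that for sets of multipliers it is replaced by 2-regularity of the constraints alone. When $n\ge l$, the latter holds for generic $h''(\bar x)$.

*Remark 3* The arguments against noncritical limits in [12] are a posteriori. For the damped Newton method with Rule L there is an a priori test, which does not need second-order sufficiency. Suppose that $\kappa\|\Phi(u^0)\|^\theta\le1/2$ and

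$$\|Ph(x^0)\|>4c_\theta\kappa\|\Phi(u^0)\|^{1+\theta}.$$

By (8), $\|Ph(x^k)\|/\|\Phi(u^k)\|$ stays away from zero. Near a noncritical multiplier, however, $x-\bar x=O(\|\Phi(u)\|)$ [13], so $Ph(x)=O(\|\Phi(u)\|^2)$. Hence the iterates cannot converge to $(\bar x,\lambda)$ with $\lambda$ noncritical.

### 3.3 Undamped iterations and the stabilized Newton–Lagrange method

The stabilized Newton–Lagrange method [13, 21] is (13) with $\omega=0$ and

$$\Omega(u)=-\sigma\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad\sigma=\|\Phi(u)\|^\tau.$$

Proposition 2 shows that stepsize control is needed for general equations. Under (15) it can be dropped.

**Theorem 4** *Let $f$ and $h$ be analytic, assume (15), and let $Z=\{\bar x\}\times\Lambda_0$ be compact, subanalytic and stable. Consider, with unit stepsize, any of the following:*

- *the Newton–Lagrange method;*
- *the stabilized Newton–Lagrange method with $\tau\ge1$;*
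- *the Levenberg–Marquardt method with $\tau\ge2$;*
- *the LP-Newton method.*

*Then there is a nonempty open set, whose closure meets $Z$, from which the method is well defined and converges to $(\bar x,\lambda^*)$ with a critical $\lambda^*\in\Lambda_0$. Moreover,*

$$\lim_{k\to\infty}\frac{\|x^{k+1}-\bar x\|}{\|x^k-\bar x\|}=\frac12,\qquad\|\lambda^k-\lambda^*\|=O(k2^{-k}).$$

*Proof* Take $\mathcal Z$, $\bar z$ and $\bar a$ from Lemma 3. Fix a compact neighborhood $\mathcal V$ of $(\bar z,\bar a)$, among pairs with $z\in\mathcal Z$ and $a\in X_1$, on which $D$ and $\Gamma$ are invertible, (19) holds, and $a$ has nonzero primal part.

Let $t_k=2^{-k}t_0$, and let $z^k$ be the point of $\mathcal Z$ nearest to $u^k$. Dropping the index $k$, write

$$u=z+ta+b,\qquad a\in X_1,\quad b\in X_0.$$

For a constant $R$ to be chosen, we prove by induction that $(z,a)\in\mathcal V$ and

$$\|Ab-t^2B\pi\|\le t^2\quad\text{for some }\pi\in X_2\text{ with }|\pi|\le Rk. \tag{20}$$

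We start with $(z,a)$ in a smaller open neighborhood of $(\bar z,\bar a)$, with $\|Ab\|<t_0^2$ and $\pi=0$. These starting points, for all small $t_0$, form the required open set.

Constants in $O(\cdot)$ are independent of $k$, $t_0$ and $R$. We write $O^*(t^r)$ for a quantity bounded by $c(k+1)^ct^r$, where $c$ may depend on $R$ but not on $k$ or $t_0$. Once $R$ is fixed, a small $t_0$ makes such a quantity at most $t^{r'}$, for any given $r'<r$. If $r>0$, it also makes the sum over $k$ as small as we wish.

*The Newton direction.* By (20), $b=O^*(t^2)$. Hence $u-z=O(t)$ and

$$\Phi(u)=Ab+\tfrac12t^2\Phi''(z)[a,a]+O^*(t^3)=O^*(t^2). \tag{21}$$

Let $J=\Phi'(u)=\Phi'(z)+t\Phi''(z)[a]+O^*(t^2)$. The $X_2\times X_2$ block of $J$ is exactly zero, because $L$ is affine in $\lambda$. Let $S$ multiply the three components by $1$, $t^{-1/2}$ and $t^{-1}$, respectively. By (18),

$$SJS=\begin{pmatrix}A&0&B\\0&D&0\\B^{\mathrm T}&0&0\end{pmatrix}+O^*(t^{1/2}). \tag{22}$$

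Since $A$, $D$ and $\Gamma$ are invertible, $(SJS)^{-1}=O(1)$.

Consider $\tilde v=-(u-z+t\pi)/2$ and $\rho=\Phi(u)+J\tilde v$. Taylor's formula gives

$$\Phi(u)-\tfrac12J(u-z)=\tfrac12Ab+O(t^3),\qquad J\pi=tB\pi+O^*(t^2),$$

and we also have $(J\pi)_2=0$. Using (20), we obtain $\rho_0=O(t^2)$, $\rho_1=O^*(t^3)$ and $\rho_2=O(t^3)$. Thus $S\rho=O(t^2)$. Since $v_N=\tilde v-S(SJS)^{-1}S\rho$, it follows that

$$(v_N)_0+(v_N)_1=-\tfrac12ta+O(t^{3/2}),\qquad(v_N)_2=-\tfrac12t\pi+O(t). \tag{23}$$

*The direction of the method.* We claim that each of the four methods produces $v$ with

$$\Phi(u)+Jv=O^*(t^3),\qquad|v|\le|v_N|+O(t). \tag{24}$$

For the Newton–Lagrange method this is trivial. For the Levenberg–Marquardt and LP-Newton methods it follows from (14), (21) and (23).

For the stabilized method, put $\hat\sigma=\sigma/t^2$. The matrix $S(J+\Omega)S$ has the form (22) with $-\hat\sigma I$ in the last diagonal block. If $\tau>1$, then $\hat\sigma=O^*(t^{2\tau-2})$. If $\tau=1$, then $\hat\sigma\ge2\|\Gamma\|$ by (19) and (21). In both cases $\Gamma+\hat\sigma I$ has a bounded inverse, and therefore so does $S(J+\Omega)S$.

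Now $(J+\Omega)(v-v_N)=-\Omega v_N$ and $-S\Omega v_N=t\hat\sigma(v_N)_2+O^*(t^{5/2})$. Solving, we find that $v$ and $v_N$ differ by $O^*(t^{3/2})$ in their first two components, and that

$$v_2=(\Gamma+\hat\sigma I)^{-1}\Gamma(v_N)_2+O^*(t^{3/2}).$$

The operator here has norm at most one if $\tau=1$, and equals $I+O^*(t^{2\tau-2})$ if $\tau>1$. This gives the second relation in (24). The first follows from $\Phi(u)+Jv=-\Omega v$.

Combining (22)–(24), we have for every method

$$v=-\tfrac12ta+v_2+O^*(t^{3/2}),\qquad|v_2|\le\tfrac12t|\pi|+O(t). \tag{25}$$

*The next iterate.* Let $u^+=u+v$. The mapping that sends a point to its displacement from the nearest point of $\mathcal Z$ is smooth near $\bar z$. Its derivative at $z$ is the projector onto $X_2^\perp$. Therefore

$$u^+-z^+=\tfrac12ta+O^*(t^{3/2}),\qquad z^+=z+O^*(t),\qquad a^+=a+O^*(t^{1/2}). \tag{26}$$

Expand $\Phi(u^+)$ first at $z^+$ and then at $u$. By (24)–(26), and since $\Phi''(z)[v_2,v_2]=0$ by (17),

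$$\Phi(u^+)=A^+b^++\tfrac18t^2\Phi''(z)[a,a]+O^*(t^{5/2}),$$

$$\Phi(u^+)=-\tfrac12tBv_2+\tfrac18t^2\Phi''(z)[a,a]+O^*(t^{5/2}).$$

Let $\pi^+$ be the projection of $-2v_2/t$ onto $T_{z^+}\mathcal Z$. Comparing the two expansions and using (25), we get

$$A^+b^+=(t/2)^2B^+\pi^++O^*(t^{5/2}),\qquad|\pi^+|\le|\pi|+O(1).$$

Choose $R$ larger than this last constant, and then choose $t_0$ small. Then (20) holds at the next iterate. The increments of $z$ and $a$ in (26) have a small sum, so $(z,a)$ stays in $\mathcal V$. The induction is complete.

By (26), $(z^k,a^k)$ converges in $\mathcal V$. Hence $u^k$ converges to a point $(\bar x,\lambda^*)\in\mathcal Z$, and $(x^k-\bar x)/t_k$ converges to a nonzero element of $Q(\lambda^*)$. This gives criticality and the primal ratio $1/2$. Finally, (20) and (25) bound $\|v^k\|$ by a multiple of $(k+1)2^{-k}$, which gives the dual estimate. □

*Example 2* Consider the problem from [10, Example 2]:

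$$\text{minimize } x_1^2-x_2^2+2x_3^2\quad\text{subject to } -\tfrac12x_1^2+x_2^2-\tfrac12x_3^2=0,\quad x_1x_3=0.$$

At $\bar x=0$ we have $\Lambda=Y=\mathbb R^2$, and (15) holds with $\hat\lambda=(3/2,0)$. The critical multipliers form the line $\lambda_1=1$ and the hyperbola $(\lambda_1-3)^2-\lambda_2^2=1$. The results of [10] apply only at their two intersection points.

By Corollary 3(b), those are the only multipliers that are stable individually. By Corollary 3(d), every compact arc of the hyperbola is stable, and so attracts all four undamped methods. No compact segment of the line that avoids the intersection points is stable. Thus criticality alone does not make a set of multipliers attract in the sense of Theorem 2; among multipliers of order one, it is curvature that decides.
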